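# A KADISON–SINGER THEOREM FOR VC CLASSES, AND SPECTRAL CORESETS WITH KERNEL WEIGHTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A coreset for matrix-valued attention must preserve one weighted matrix sum for every query. For a single sum, the Kadison–Singer theorem gives a halving whose error does not depend on the dimension. We prove that this remains true simultaneously for every class of weights of bounded VC dimension or pseudo-dimension. If positive semidefinite matrices of trace at most $\delta$ sum to at most the identity, and the weights form a class of dimension $d$, then one signing gives every weighted sum operator norm $O(\sqrt{\delta d})$. This is the classical scalar rate, with no dependence on the size or number of the matrices. As a consequence, one spectral sparsifier with $O(dm/\varepsilon^2)$ terms approximates every range of a VC class of $m\times m$ matrices. We also obtain attention coresets for queries of any norm, in which the peak attention weight replaces the factor $e^\rho$.

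## 1 INTRODUCTION

A cache is compressed once and then read many times, each time with different weights. In attention, a query $q$ weights token $i$ in proportion to $e^{q^\top k_i}$, and a mask decides which tokens are visible. Anonymous (2026) studied caches whose values are symmetric matrices, with error in operator norm. Their coreset size grows with the spectral width of the values, which is of order $\sqrt m$ for generic $m\times m$ matrices. It also grows like $e^\rho$ in the query radius $\rho$, and contains a $\sqrt{\log n}$ term under causal masks. They note that matrix discrepancy theory does not handle kernel weights. This paper supplies a matrix discrepancy theorem that does.

**Problem definition.** We are given positive semidefinite matrices $M_1,\dots,M_n\in\mathrm{Sym}(m)$ and a class of weights $\mathcal F\subseteq[0,1]^n$. We want signs $\sigma\in\{\pm1\}^n$ that are small in the seminorm

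$$\|x\|_{\mathcal F}:=\sup_{f\in\mathcal F}\Big\|\sum_i x_if(i)M_i\Big\|_{\rm op}.$$

We say that $\mathcal F$ has *dimension at most* $d\ge1$ if, for every probability measure $\mu$ and every $u\in(0,1]$, any subset of $\mathcal F$ with pairwise $L_1(\mu)$ distances greater than $u$ has at most $(2/u)^d$ elements. Set systems of VC dimension $v\ge1$ and function classes of pseudo-dimension $v$ have dimension $O(v)$. Examples include intervals, halfspaces, balls, and Gaussian or truncated exponential kernels with all centres and bandwidths at once.

**Matrix discrepancy.** Suppose that $\operatorname{tr}M_i\le\delta$ and $\sum_iM_i\preceq I$. Two extreme cases are well understood. For a single weight function, discrepancy $O(\sqrt\delta)$ is Weaver's (2004) form of the Kadison–Singer problem. It was proved by Marcus et al. (2015), and Brändén (2018) treats higher rank. For $m=1$ and a class of dimension $d$, random signs give $O(\sqrt{\delta d})$. This is the uniform convergence theorem of Vapnik & Chervonenkis (1971), sharpened by chaining (Dudley, 1978).

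Each argument fails in the other setting. Random signs lose $\sqrt{\log m}$ even for one weight function, and applying Kadison–Singer to a direct sum over $\mathcal F$ loses a power of $|\mathcal F|$. This raises two questions. *For which families of weights does the Kadison–Singer theorem hold uniformly? When it holds, is the rate the scalar one?*

**Main results.**

**Theorem 1 (Uniform Kadison–Singer).** *There is an absolute constant $C$ with the following property. Let $M_1,\dots,M_n\succeq0$, let $\mathcal F\subseteq[0,1]^n$ have dimension at most $d$, and let $L\ge1$. Suppose that*

$$\operatorname{tr}M_i\le\delta\ \ (i\in[n]),\qquad \sum_iM_i\preceq LI,\qquad \sum_if(i)M_i\preceq I\ \ (f\in\mathcal F).\tag{1}$$

*Then some $\sigma\in\{\pm1\}^n$ satisfies*

$$\sup_{f\in\mathcal F}\Big\|\sum_i\sigma_if(i)M_i\Big\|_{\rm op}\le C\sqrt{\delta\,d\log(2L)}.$$

For $L=1$ the third hypothesis follows from the second, and we are in the setting above (Table 1). Larger $L$ covers weights that each see a small part of the data. In the scalar case this is the setting of the relative approximations of Li et al. (2001).

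Table 1: Discrepancy of a set system of VC dimension $d$ when $L=1$, up to absolute constants.

| Method | Scope | Bound |
|---|---|---|
| Marcus et al. (2015); Brändén (2018) | one set | $\sqrt\delta$ |
| Random signs and chaining | $m=1$ | $\sqrt{\delta d}$ |
| Random signs and a union bound (Tropp, 2015) | general | $\sqrt{\delta(\log m+d\log n)}$ |
| Akbas & Sra (2026, Theorem 3.4) on a direct sum | general | $\sqrt\delta+\delta\sqrt{\lvert\mathcal F\rvert}$ |
| **Theorem 1** | general | $\sqrt{\delta d}$ |

Putting $M_i=1/N$ on a shattered set of size $N$ forces discrepancy at least $1/2$. Hence, for a range space, *the discrepancy tends to zero with $\delta$, uniformly over all instances, if and only if the VC dimension is finite*.

Indefinite symmetric matrices are covered by applying the theorem to $M_i^+\oplus M_i^-$, with (1) imposed on $|M_i|$. For example, take a graph of maximum degree $\Delta$ and a family of subgraphs whose edge sets have VC dimension $d$. One signing of the edges gives all of them signed adjacency norm $O(\sqrt{d\Delta})$.

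None of the three factors in the bound can be improved in general.

**Theorem 2 (Lower bound).** *(a) For every $m\ge2$ there is an instance of (1) with $\delta=2/m$, $L=1$ and $\mathcal F=\{\mathbf 1\}$ in which every signing has discrepancy at least $\sqrt\delta/2$.*

*(b) Let $L\ge16$, $d$ and $N=1/\delta$ be positive integers with $d\log L\le N\le L^{d-1}$. There is an instance of (1) with a set system of VC dimension below $12d$ in which every signing has discrepancy at least $c\sqrt{\delta d\log L}$.*

Repeated halving gives a uniform version of the sparsification theorem of Batson et al. (2012).

**Corollary 1 (One sparsifier for all ranges).** *Let $M_1,\dots,M_n\in\mathrm{Sym}(m)$ be positive semidefinite with sum $M$, let $\mathcal F$ have dimension at most $d$, and let $\varepsilon\in(0,1]$. There are weights $s_i\ge0$, at most $Cdm/\varepsilon^2$ of them nonzero, such that*

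$$-\varepsilon M\preceq\sum_i(s_i-1)f(i)M_i\preceq\varepsilon M\qquad\text{for all }f\in\mathcal F.$$

We now return to attention. For a nonempty mask $J\subseteq[n]$, let $w_i(q,J)\propto\mathbf 1_J(i)e^{q^\top k_i}$ sum to one, and let $\mathrm{Attn}_J(q)=\sum_iw_i(q,J)M_i$.

**Theorem 3 (Attention coresets without a query radius).** *Let $k_1,\dots,k_n\in\mathbb R^{d_k}$ be arbitrary, let $M_i\succeq0$ have trace at most one, and let $\mathcal J$ be a family of masks of VC dimension $v$. Fix $\kappa\ge1$ and $0<\varepsilon\le\lambda\le1$ with $\frac1n\sum_iM_i\preceq\lambda I$. There is an unweighted subset $S$ of size*

$$|S|\le C(d_k+v)\,\lambda\,\kappa\log(2\kappa)/\varepsilon^2$$

*such that $\|\mathrm{Attn}_{S\cap J}(q)-\mathrm{Attn}_J(q)\|_{\rm op}\le\varepsilon$ for all $q\in\mathbb R^{d_k}$ and $J\in\mathcal J$ that satisfy $\max_iw_i(q,J)\le\kappa/n$ and $\|\mathrm{Attn}_J(q)\|_{\rm op}\le\lambda$.*

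Prefixes and sliding windows have $v\le2$. The last condition is automatic when $\lambda=1$. For centred keys of norm at most one, no mask and $\|q\|\le\rho$, one may take $\kappa=e^\rho$, but the theorem pays only for the peak weight that occurs.

To compare sizes, take nearly isotropic outputs of trace one, so that $\lambda\asymp1/m$, and the corresponding accuracy $\varepsilon\asymp1/m$. For fixed $d_k$ and $\rho$, the bound of Anonymous (2026) for generic values is $O(m^{3/2})$. Theorem 3 gives $O(m)$, which is optimal for rank-one values.

## 2 THEORETICAL ANALYSIS

This section derives all the results from two lemmas, whose complete proofs are in Appendices A and B.

### 2.1 Preliminaries

**Notation.** The letters $C,c$ denote positive absolute constants that may vary between occurrences. The coordinate vectors are $\mathbf e_i$. Apart from textbook probability, we use two external results.

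**Fact 1 (Haussler, 1995).** *If a class of $[0,1]$-valued functions has pseudo-dimension $v$, then its $u$-separated subsets in $L_1(\mu)$ have at most $e(v+1)(2e/u)^v$ elements, for every probability measure $\mu$ and $u\in(0,1]$.*

**Fact 2 (Karingula & Lovett, 2026, Lemma 1.4, after Guo et al., 2026).** *Let $X$ be a finitely supported random vector with $d_{\rm TV}(X,X+6z_i)\le1/3$ for $i=1,\dots,n$. Then there are signs such that $\mathbb EX+\sum_i\sigma_iz_i$ lies in the convex hull of the support of $X$.*

Dimension does not increase when we pass to a subclass, delete points or duplicate points. Adding one function raises it by at most one. Pointwise products from classes of dimensions $d$ and $d'$ form a class of dimension at most $3(d+d')$, because the products of two $u/4$-nets form a $u/2$-net.

### 2.2 Main challenges

**1) No single net serves all directions.** A direction $z$ sees the class through the measure $z^\top M_iz$. Each such measure has a small net, but a net for all of them grows with $m$. We instead run a Brownian walk on the coefficients and track one resolvent for each $f$. No resolvent can blow up as long as every moving coordinate satisfies certain local conditions. Each coordinate checks these conditions using its own nets, and stops moving if one is about to fail.

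**2) The nets must stay valid during the walk.** The resolvents evolve quadratically, so their mass can move to places that the nets do not resolve. We control this movement at all scales, with thresholds that relax over time. Relaxing at rate $\ell$ on scale $\ell$ saves a factor $\ell$ in variance, which pays for the union bound at that scale.

**3) Partial colourings cannot simply be iterated.** The uncoloured matrices may still sum to norm one, so the errors of successive rounds need not decay. We use the uniformity of the partial colouring a second time, treating time in an auxiliary sequence as one more parameter of the class. This yields many closed walks inside the discrepancy body, and from them a nearly translation-invariant distribution.

### 2.3 Full signings from partial colourings

**Lemma 1 (Partial colouring).** *Let $E$ be finite, and let $M_j\succeq0$ with $\operatorname{tr}M_j\le\delta$ for $j\in E$. Let $\mathcal G\subseteq[0,1]^E$ be a finite class of dimension at most $d$ with $\sum_jf(j)M_j\preceq I$ for all $f\in\mathcal G$. Write $j\sim k$ if $f(j)f(k)>0$ for some $f\in\mathcal G$, and suppose that for some $\Lambda\ge1$,*

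$$\sum_{k\sim j}\operatorname{tr}(M_jM_k)\le\Lambda\delta\qquad(j\in E).$$

*Let $U_j\ni0$ be closed intervals of length at most $2$. Then some $x\in\prod_jU_j$ has at least $\frac9{10}|E|$ coordinates at an endpoint and satisfies $\|x\|_{\mathcal G}\le C\sqrt{\delta d\log(2\Lambda)}$.*

Let $\mathbb D$ be the set of dyadic rationals in $[-1,1]$. Set $\operatorname{cost}(\pm1)=0$. For any other $y\in\mathbb D$, let $\operatorname{cost}(y)$ be the least $r\ge1$ with $2^{r-1}y\in\mathbb Z$.

**Lemma 2 (Closed walks give signs).** *Let $K\subseteq\mathbb R^n$ be symmetric and convex, and let $T\ge1$. Suppose that every sequence $(i_1,\dots,i_T)\in[n]^T$ admits $y_1,\dots,y_T\in\mathbb D$ of total cost at most $T/4$ such that all partial sums of $\sum_ty_t\mathbf e_{i_t}$ lie in $K$ and the full sum is zero. Then $CK$ contains a point of $\{\pm1\}^n$.*

**Proof of Theorem 1.** There are finitely many signings, so we may assume that $\mathcal F$ is finite. Put $\eta=\sqrt{\delta d\log(2L)}$. We verify the hypothesis of Lemma 2 for $K=\{x:\|x\|_{\mathcal F}\le C\eta\}$ and $T=72n$.

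*Pairing.* Given $i_1,\dots,i_T$, pair the first occurrence of each index with the second, the third with the fourth, and so on. At most $n$ positions remain unpaired. A pair $j$ at positions $s_j<s_j'$ has an index $i(j)$ and a matrix $N_j=M_{i(j)}$. Call it *alive* at the times $s_j\le t<s_j'$. At any time, at most one pair of each index is alive.

The *load* of $j$ is the sum of $\operatorname{tr}(N_jN_k)$ over the pairs $k$ whose lifetime meets that of $j$. When two lifetimes meet, one contains the start of the other. By (1), the loads therefore sum to at most

$$2\sum_k\operatorname{tr}\Big(N_k\sum_{j\text{ alive at }s_k}N_j\Big)\le TL\delta.$$

Let $E$ be the set of pairs with load at most $16L\delta$. At most $T/16$ pairs lie outside $E$.

*Colouring.* On $E$, consider the class

$$\mathcal G=\big\{\,j\mapsto f(i(j))\,\mathbf 1[s_j\le t<s_j']\ :\ f\in\mathcal F,\ t\in[T]\,\big\}.$$

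As $t$ varies, three pairs show at most seven patterns of being alive. So the second factor has VC dimension at most two, and $\mathcal G$ has dimension $O(d)$. The hypotheses of Lemma 1 hold with $\Lambda=16L$, on $E$ and on each of its subsets.

Apply Lemma 1 with $U_j=[-1,1]$, and retire the coordinates that reach $\pm1$. After round $r\ge1$, enclose each surviving coordinate between consecutive multiples of $2^{1-r}$. Apply Lemma 1 to the survivors, scaled by $2^{-r}$, to move them within these intervals. Again retire those that reach an endpoint.

At most $10^{-r}|E|$ coordinates survive $r$ rounds, so the process ends. A coordinate that survives exactly $r$ rounds has cost at most $r$. The result is a vector $x\in\mathbb D^E$ of total cost at most $|E|/9$. The increments have geometrically decreasing bounds, so $\|x\|_{\mathcal G}\le C\eta$.

*The closed walk.* Put $y_{s_j}=x_j$ and $y_{s_j'}=-x_j$ for $j\in E$, and $y_t=0$ elsewhere. The total cost is at most $n+T/8+T/9=T/4$. The partial sum at time $t$ is the sum of $x_j\mathbf e_{i(j)}$ over the pairs $j\in E$ alive at $t$. Its $\mathcal F$-seminorm is at most $\|x\|_{\mathcal G}$, and it vanishes at $t=T$. Lemma 2 completes the proof. □

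### 2.4 Spectral coresets by halving

**Lemma 3 (Repeated halving).** *Under the hypotheses of Theorem 1, for every $\varepsilon\in(0,1]$ there are $S\subseteq[n]$ and $\alpha>0$ with $|S|\le Cn\delta d\log(2L)/\varepsilon^2$ and $\|\alpha\mathbf 1_S-\mathbf 1\|_{\mathcal F}\le\varepsilon$.*

*Proof.* Add the constant function $1/L$ to $\mathcal F$; this preserves (1). Keep $\eta$ as above. Start from $S_0=[n]$, and write $\varepsilon_j=\|2^j\mathbf 1_{S_j}-\mathbf 1\|_{\mathcal F}$.

If $\varepsilon_j\le1$, the matrices $2^{j-1}M_i$ for $i\in S_j$ satisfy (1) with trace bound $2^{j-1}\delta$ and the same $L$. Sign them by Theorem 1, and let $S_{j+1}$ be the smaller sign class. Then $\varepsilon_{j+1}\le\varepsilon_j+C2^{j/2}\eta$. Hence $\varepsilon_j\le C'2^{j/2}\eta$ for as long as the process runs.

Stop at the largest $\ell\ge0$ with $C'2^{\ell/2}\eta\le\varepsilon$, or at $\ell=0$ if there is none. Then $|S_\ell|\le n2^{-\ell}\le2n(C'\eta/\varepsilon)^2$. Take $S=S_\ell$ and $\alpha=2^\ell$. □

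**Proof of Corollary 1.** Restrict to the range of $M$ and conjugate by $M^{-1/2}$, so that the sum is the identity. Split each $M_i$ into $\lceil n\operatorname{tr}M_i/m\rceil$ equal pieces. There are at most $2n$ pieces, each of trace at most $m/n$. Apply Lemma 3 with $L=1$, and collect the selected pieces of each matrix. □

**Proof of Theorem 3.** Put

$$\widehat M_i=\frac{\kappa}{\lambda n}\,(M_i\oplus\lambda)\in\mathrm{Sym}(m+1).$$

For each admissible $(q,J)$, put $f(i)=nw_i(q,J)/\kappa\in[0,1]$. Then $\sum_if(i)\widehat M_i=(\mathrm{Attn}_J(q)/\lambda)\oplus1$, so (1) holds with $\delta=2\kappa/(\lambda n)$ and $L=\kappa$.

Each $f$ has the form $\mathbf 1_J(i)\min\{1,e^{q^\top k_i+b}\}$. The subgraphs of the second factor are cut out by halfspaces in the variables $(k_i,\log t)$. By Fact 1, the class has dimension $O(d_k+v)$.

Lemma 3 with accuracy $\varepsilon/(4\lambda)$ gives a set $S$ of the stated size. The sums $A=\alpha\sum_{i\in S}w_iM_i$ and $B=\alpha\sum_{i\in S}w_i$ satisfy

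$$\|A-\mathrm{Attn}_J(q)\|_{\rm op}\le\varepsilon/4,\qquad|B-1|\le\varepsilon/(4\lambda)\le1/4.$$

Thus $S\cap J\ne\emptyset$, and $\|A/B-\mathrm{Attn}_J(q)\|_{\rm op}\le(\varepsilon/4+\varepsilon/4)/(3/4)\le\varepsilon$. □

### 2.5 The bound is tight

**Proof of Theorem 2.** (a) Take the matrices $(\mathbf e_a-\mathbf e_b)(\mathbf e_a-\mathbf e_b)^\top/m$ for $a<b$. Their sum is at most $I$. Every signed sum has off-diagonal entries $\pm1/m$, so its norm is at least $\sqrt{m-1}/m\ge\sqrt\delta/2$.

(b) Put the scalar $1/N$ on each of the $n=NL\le L^d$ points of an $N\times L$ grid. Draw $L^{2d}$ independent sets as follows: choose a uniform point in each of the $N$ rows, and keep it with probability $1/2$. The resulting instance satisfies (1).

Fix a signing. Given the chosen points, the signed size of a set is a translate of $\mathrm{Bin}(N,1/2)$. We use the standard estimate

$$\Pr\big[\mathrm{Bin}(N,1/2)\ge N/2+c\sqrt{Nk}\big]\ge e^{-k}\qquad(2\le k\le N).$$

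With $k=d\log L$, it shows that each set has discrepancy at least $c\sqrt{\delta d\log L}$ with probability at least $L^{-d}$. So the probability that some signing beats this value on all the sets is at most $2^n\exp(-L^d)<1/2$.

Let $s=12d$. A random set contains at least half of a fixed $s$-set with probability at most $2^sL^{-s/2}\le L^{-3d}$. Shattering requires at least $2^{s-1}$ such sets. Hence some $s$-set is shattered with probability at most $n^sL^{-d2^{s-1}}<1/2$. Some outcome avoids both events. □

## 3 RELATED WORK

**Attention coresets.** Liberty et al. (2026) and O. Cohen (2026) give bounds uniform over a query ball for vector values. Anonymous (2026) extends them to matrices and prefixes. The lower bounds in these papers show that $e^\rho$ is necessary in the worst case, so any replacement must depend on the instance. Chen et al. (2026) sample tokens by sensitivity, with a guarantee for each fixed query.

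**Matrix discrepancy.** Kyng et al. (2020) proved a variance form of Kadison–Singer. Proofs without interlacing polynomials were given by Akbas & Sra (2026), Ezeunala & Jiang (2026) and Kathuria (2026). The closest work is that of Akbas & Sra. They also rely on the signing principle of Guo et al. (2026), and they handle simultaneous constraints through direct sums. The resulting bounds grow with the number of constraints, and their prefix bound contains $\log n$. For a single weight function, Corollary 1 is due to Batson et al. (2012) and de Carli Silva et al. (2016).

**Techniques.** Partial colouring by a random walk comes from Bansal (2010) and Lovett & Meka (2015). Reis & Rothvoss (2020) combined such a walk with the resolvent barrier of Batson et al., blocking coordinates of large leverage. A barrier that moves by a matrix appears in M. Cohen et al. (2016). Our time-dependent thresholds borrow the shrinking radius of abstract Cauchy–Kovalevskaya theorems (Nirenberg, 1972). Smirnov & Vershynin (2026) use a nearly invariant distribution to confine a walk by discarding few steps; Lemma 2 argues in the opposite direction. Lemma 3 is the usual halving argument (Matoušek et al., 1993).

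## 4 DISCUSSION AND CONCLUSION

**Limitations.** The signing is existential, and the constants are large. The proof needs polynomial packing numbers, so it does not cover every class with a finite entropy integral. We do not know whether the factor $\sqrt{d\log(2L)}$ is needed when $1/\delta$ is far larger than $(2L)^d$. Theorem 3 assumes a trace bound, and it depends on $\varepsilon$ and $d_k$ less favourably than the bound of Anonymous (2026). It gives no compression when one token receives a constant share of the attention. We report no experiments.

**Conclusion.** The range spaces over which the Kadison–Singer theorem holds uniformly are exactly the VC classes. For these classes, well-chosen signs achieve for matrices of any size the rate that random signs achieve for scalars.

## REFERENCES

E. Akbas and S. Sra. Boolean small-ball inequalities for discrepancy theory. arXiv:2609.20785, 2026.

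Anonymous. Spectral attention coresets via vector balancing. Under review at ICLR 2027, 2026.

N. Bansal. Constructive algorithms for discrepancy minimization. *FOCS*, 2010.

J. Batson, D. Spielman, and N. Srivastava. Twice-Ramanujan sparsifiers. *SIAM J. Comput.*, 41, 2012.

P. Brändén. Hyperbolic polynomials and the Kadison–Singer problem. arXiv:1809.03255, 2018.

J. Y. Chen, Y. Feng, P. Indyk, M. Kapralov, E. Kochetkova, and B. Prokhorov. Attention under bounded key-query similarity: Space complexity and transformer anisotropy. arXiv:2610.35020, 2026.

M. B. Cohen, C. Musco, and J. Pachocki. Online row sampling. *APPROX*, 2016.

O. I. Cohen. Query-oblivious coresets for softmax attention: Improved bounds and efficient constructions. arXiv:2609.06327, 2026.

M. K. de Carli Silva, N. Harvey, and C. Sato. Sparse sums of positive semidefinite matrices. *ACM Trans. Algorithms*, 12, 2016.

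R. M. Dudley. Central limit theorems for empirical measures. *Ann. Probab.*, 6, 1978.

E. Ezeunala and H. Jiang. Kadison–Singer in deterministic polynomial time. arXiv:2609.17266, 2026.

S. Guo, E. X. Fang, and J. Lu. Vector balancing via directional total variation. arXiv:2609.11189, 2026.

D. Haussler. Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik–Chervonenkis dimension. *J. Combin. Theory A*, 69, 1995.

S. R. Karingula and S. Lovett. An elementary proof of the Komlós conjecture. arXiv:2609.20979, 2026.

T. Kathuria. A walk from free probability to matrix discrepancy II. arXiv:2609.18913, 2026.

R. Kyng, K. Luh, and Z. Song. Four deviations suffice for rank 1 matrices. *Adv. Math.*, 375, 2020.

Y. Li, P. Long, and A. Srinivasan. Improved bounds on the sample complexity of learning. *J. Comput. Syst. Sci.*, 62, 2001.

E. Liberty, A. Andoni, and E. Kleiner. Nearly optimal attention coresets. arXiv:2605.05602, 2026.

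S. Lovett and R. Meka. Constructive discrepancy minimization by walking on the edges. *SIAM J. Comput.*, 44, 2015.

A. Marcus, D. Spielman, and N. Srivastava. Interlacing families II: Mixed characteristic polynomials and the Kadison–Singer problem. *Ann. of Math.*, 182, 2015.

J. Matoušek, E. Welzl, and L. Wernisch. Discrepancy and approximations for bounded VC-dimension. *Combinatorica*, 13, 1993.

L. Nirenberg. An abstract form of the nonlinear Cauchy–Kowalewski theorem. *J. Differential Geom.*, 6, 1972.

V. Reis and T. Rothvoss. Linear size sparsifier and the geometry of the operator norm ball. *SODA*, 2020.

G. Smirnov and R. Vershynin. Discrepancy and Fisher information. arXiv:2605.13107, 2026.

J. Tropp. An introduction to matrix concentration inequalities. *Found. Trends Mach. Learn.*, 8, 2015.

V. Vapnik and A. Chervonenkis. On the uniform convergence of relative frequencies of events to their probabilities. *Theory Probab. Appl.*, 16, 1971.

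N. Weaver. The Kadison–Singer problem in discrepancy theory. *Discrete Math.*, 278, 2004.

## A PROOF OF LEMMA 1

In this appendix $|\cdot|$ is the Frobenius norm. A *row* is a tuple $y=(y_k)_{k\in E}$ of $m\times m$ matrices, with $|y|^2=\sum_k|y_k|^2$. The *rate* of a continuous vector martingale is the time derivative of its quadratic variation, summed over coordinates.

### A.1 The local geometry

The identity $\frac1{ab}=\frac1{a+b}(\frac1a+\frac1b)$ and the bound $4\sum_{a\ge1}a^{-2}<7$ give

$$\sum_{a=0}^{\ell}\frac1{(a+1)^2(\ell-a+1)^2}\le\frac7{(\ell+1)^2}.\tag{2}$$

Define $E\times E$ matrices

$$Q_{jk}=\frac{\mathbf 1[j\sim k]\operatorname{tr}(M_jM_k)}{2\Lambda\delta}+\frac1{2|E|},\qquad P=\frac12\sum_{a\ge0}\frac{Q^a}{(a+1)^2}.$$

Both have positive entries and row sums at most one. Entrywise, we have $I+Q\le8P$, and (2) gives $P^2\le4P$.

Put $R=512\Lambda$. For an integer $\ell\ge0$, call $h\in[0,1]^E$ *$(j,\ell)$-small* if $(Ph)_j\le R^{-\ell}$. Every such $h$ is $(j,0)$-small. Define

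$$\|y\|_{j,\ell}^2=\max_{h\ (j,\ell)\text{-small}}\ \sum_kh_k|y_k|^2,\qquad \operatorname{dist}_j(f,f')=\sum_kP_{jk}|f(k)-f'(k)|.$$

Then $\|\cdot\|_{j,\ell}$ is a norm, and $\|y\|_{j,\ell}\le\|y\|_{j,0}=|y|$. The thresholds are

$$\theta_\ell(t)=\frac{e^{-(2-t)\ell}}{(\ell+1)^2},\qquad t\in[0,1].$$

They are nondecreasing in $t$, and they satisfy

$$\theta_0=1,\qquad\frac{\theta_\ell}{32}\le\theta_{\ell+1}\le\frac{\theta_\ell}e,\qquad\sum_{a=0}^\ell\theta_a\theta_{\ell-a}\le7\theta_\ell,\qquad\int_0^t\theta_\ell\le\frac{2\theta_\ell(t)}{\ell+1}.\tag{3}$$

### A.2 The walk

Let $(B_j)_{j\in E}$ be independent standard Brownian motions. Let $\gamma=c_0/\sqrt{d\log R}$, where $c_0\le1$ is a small absolute constant chosen in Section A.5. Coordinate $j$ is *active* until a stopping time $\tau_j\le1$ defined below.

For each $f\in\mathcal G$ and $s\in\{\pm1\}$, define $Z$ and $G=Z^{-1}$ by

$$Z(t)=I-\frac{s\gamma}{\sqrt\delta}\sum_if(i)B_i(t\wedge\tau_i)M_i+\frac{\gamma^2}\delta\sum_if(i)^2\int_0^{t\wedge\tau_i}M_iG(u)M_i\,du.\tag{4}$$

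Put

$$g_{jk}^f=\sqrt{f(j)f(k)/\delta}\;M_j^{1/2}GM_k^{1/2},\qquad g_j^f=(g_{jk}^f)_{k\in E},\qquad D_j^f=\frac{\operatorname{tr}g_{jj}^f}{\sqrt\delta}.$$

We suppress $s$, and always compare processes with the same $s$. The *conditions at $j$* are the following, for both values of $s$, all $f,f'\in\mathcal G$ and all $\ell\ge0$:

- **(A)** $\|g_j^f\|_{j,\ell}^2\le4\theta_\ell(t)$.
- **(B)** $|g_j^f-g_j^{f'}|^2\le4\theta_\ell(t)$ whenever $\operatorname{dist}_j(f,f')\le R^{-\ell}$.
- **(C)** $D_j^f\le2$.

Finitely many of these imply the rest. Choose $\ell_0$ so that $R^{-\ell_0}$ is smaller than every entry of $P$ and every nonzero distance. For $\ell\ge\ell_0$, condition (B) concerns only $f=f'$. For such $\ell$ we also have $\|y\|_{j,\ell+1}^2=\|y\|_{j,\ell}^2/R$, so (A) at level $\ell$ implies (A) at level $\ell+1$ by (3).

Let $\tau_j$ be the first time at which $t=1$, or $5B_j$ is at an endpoint of $U_j$, or equality holds in a condition at $j$ with $\ell\le\ell_0$.

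**Initial slack.** At time zero, $|g_{jk}^f|^2=f(j)f(k)\operatorname{tr}(M_jM_k)/\delta$. Hence

$$|g_j^f|^2\le1,\qquad|g_{jk}^f|^2\le16\Lambda P_{jk},\qquad D_j^f\le1.$$

For $a,b\ge0$ we have $(\sqrt a-\sqrt b)^2\le|a-b|\le a+b$. With $h=|f-f'|$, this gives $|g_j^f-g_j^{f'}|^2\le2$ and

$$|g_j^f-g_j^{f'}|^2\le2\Lambda\sum_kQ_{jk}(h_j+h_k)\le16\Lambda\operatorname{dist}_j(f,f').$$

For $\ell\ge1$ we have $16\Lambda R^{-\ell}\le32^{-\ell}\le\theta_\ell(0)$. So the left sides of (A) and (B) start at no more than $2\theta_\ell(0)$. By continuity, all conditions at $j$ hold throughout $[0,\tau_j]$.

**The walk does not explode.** Between successive stopping times, (4) is an ordinary differential equation for the integral term, with a locally Lipschitz right side. It has a unique adapted solution as long as all the matrices $Z$ stay in a compact part of the positive definite cone.

For active $i$, condition (C) gives

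$$\delta^{-1}f(i)^2M_iGM_i\preceq D_i^ff(i)M_i\preceq2f(i)M_i.$$

So the last term of (4) lies between $0$ and $2\gamma^2I$, and $Z$ is bounded.

In Itô's formula $dG=-G\,dZ\,G+G\,dZ\,G\,dZ\,G$, the two drift terms cancel. What remains is

$$dG=\frac{s\gamma}{\sqrt\delta}\sum_{i\text{ active}}f(i)\,GM_iG\,dB_i.$$

Thus $\operatorname{tr}G$ is a nonnegative local martingale, and it ever exceeds $N$ with probability at most $m/N$. There are finitely many pairs $(f,s)$, so almost surely no $Z$ approaches the boundary of the cone. The walk is therefore defined on all of $[0,1]$.

**The discrepancy bound holds almost surely.** Put $x_j=5B_j(\tau_j)\in U_j$. Since $Z(1)\succ0$ for every $f$ and both values of $s$,

$$\|x\|_{\mathcal G}\le5(1+2\gamma^2)\sqrt\delta/\gamma\le C\sqrt{\delta d\log(2\Lambda)}.\tag{5}$$

It remains to show that each coordinate is unlikely to be stopped by (A), (B) or (C).

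### A.3 Quadratic variations

The equation for $G$ gives

$$dg_{jk}^f=s\gamma\sum_{i\text{ active}}g_{ji}^fg_{ik}^f\,dB_i,\qquad dD_j^f=\frac{s\gamma}{\sqrt\delta}\sum_{i\text{ active}}|g_{ji}^f|^2\,dB_i.\tag{6}$$

Fix $j$ for the rest of the appendix, and define

$$Y^f(t)=g_j^f(t\wedge\tau_j)-g_j^f(0),\qquad\widehat Y^f(t)=\big(Y^f(t),\ D_j^f(t\wedge\tau_j)-D_j^f(0)\big).$$

Let $v_k^f(t)$ be the rate of the $k$th entry of $Y^f$.

**Lemma 4 (Rates).** *The following hold with an absolute constant $C$.*

*(i) If $h$ is $(j,\ell)$-small, then $\sum_kh_kv_k^f\le C\gamma^2\theta_\ell$.*

*(ii) If $\operatorname{dist}_j(f,f')\le R^{-\ell}$, then $\widehat Y^f-\widehat Y^{f'}$ has rate at most $C\gamma^2\theta_\ell$.*

*(iii) $\widehat Y^f$ has rate at most $C\gamma^2$.*

*Proof.* All rates vanish after $\tau_j$, so assume that $j$ is active. Let $h$ be $(j,\ell)$-small. For each $i$, let $a(i)$ be the largest $a\le\ell$ such that $h$ is $(i,a)$-small. We claim that for every $f$,

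$$\sum_i|g_{ji}^f|^2\,\theta_{a(i)}\le C\theta_\ell.\tag{7}$$

Let $E_a=\{i:a(i)=a\}$. For $a<\ell$ we have $\mathbf 1_{E_a}\le R^{a+1}Ph$, and therefore

$$(P\mathbf 1_{E_a})_j\le R^{a+1}(P^2h)_j\le4R^{a+1-\ell}\le R^{-(\ell-a-2)}.$$

Condition (A) at $j$ and (3) now give

$$\sum_{i\in E_a}|g_{ji}^f|^2\le4\theta_{\max\{\ell-a-2,\,0\}}\le C\theta_{\ell-a}.$$

This also holds for $a=\ell$, by (A) at level zero. Multiplying by $\theta_a$ and summing with (3) proves (7).

(i) By (6), condition (A) at each active $i$, and (7),

$$\sum_kh_kv_k^f\le\gamma^2\sum_{i\text{ active}}|g_{ji}^f|^2\sum_kh_k|g_{ik}^f|^2\le4\gamma^2\sum_i|g_{ji}^f|^2\theta_{a(i)}\le C\gamma^2\theta_\ell.$$

(ii) Take $h=|f-f'|$ and write $\Delta=g^f-g^{f'}$. We have

$$g_{ji}^fg_{ik}^f-g_{ji}^{f'}g_{ik}^{f'}=\Delta_{ji}g_{ik}^f+g_{ji}^{f'}\Delta_{ik}.$$

For active $i$, conditions (A) and (B) give $|g_i^f|^2\le4$ and $|\Delta_i|^2\le4\theta_{a(i)}$. So the rate of $Y^f-Y^{f'}$ is at most

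$$8\gamma^2|\Delta_j|^2+8\gamma^2\sum_i|g_{ji}^{f'}|^2\theta_{a(i)}\le C\gamma^2\theta_\ell,$$

by (B) at $j$ and (7).

It remains to treat the last coordinate. Write $g_{ji}^f=W_j^\top W_i$ with $W_i=\delta^{-1/4}\sqrt{f(i)}\,G^{1/2}M_i^{1/2}$. For active $i$, condition (C) gives

$$|g_{ji}^f|^2\le|W_j|^2|W_i|^2=\delta D_j^fD_i^f\le4\delta.$$

Hence the rate of $D_j^f-D_j^{f'}$ is at most

$$\frac{\gamma^2}\delta\sum_{i\text{ active}}\big(|g_{ji}^f|+|g_{ji}^{f'}|\big)^2|\Delta_{ji}|^2\le64\gamma^2\theta_\ell.$$

(iii) Apply (i) with $h=\mathbf 1$ and $\ell=0$. The rate of $D_j^f$ is at most $4\gamma^2|g_j^f|^2\le16\gamma^2$. □

### A.4 A tail bound

**Lemma 5 (Tails).** *Let $Y$ be a continuous martingale on $[0,1]$ with $Y(0)=0$, and let $V>0$. Assume one of the following.*

*(a) $\|\cdot\|$ is the Euclidean norm, and $Y$ has rate at most $V\theta_\ell$.*

*(b) $Y$ is row-valued, $\|\cdot\|=\|\cdot\|_{j,\ell}$, and the rates $v_k$ of its entries satisfy $\sum_kh_kv_k\le V\theta_\ell$ for all $(j,\ell)$-small $h$.*

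*Then for $p\ge\max\{2,\ell\log R\}$, with probability at least $1-(\ell+1)e^{-p}$,*

$$\|Y(t)\|^2\le\frac{CVp}{\ell+1}\,\theta_\ell(t)\qquad\text{for all }t\in[0,1].$$

*Proof.* Put $A(t)=V\int_0^t\theta_\ell$. We first show that in both cases

$$\Big(\mathbb E\sup_{u\le t}\|Y(u)\|^p\Big)^{1/p}\le8\sqrt{pA(t)}.\tag{8}$$

In case (a), Itô's formula and Hölder's inequality give

$$\frac d{dt}\mathbb E|Y|^p\le\frac{p(p-1)}2\,V\theta_\ell\,(\mathbb E|Y|^p)^{1-2/p}.$$

So $(\mathbb E|Y(t)|^p)^{2/p}\le pA(t)$, and Doob's inequality gives (8) with constant $2$.

In case (b), write $\xi=R^{-\ell}$ and let

$$H_t=\{k:v_k(t)>V\theta_\ell(t)P_{jk}/\xi\}.$$

Then $(P\mathbf 1_{H_t})_j<\xi$, since otherwise $h=\xi\mathbf 1_{H_t}/(P\mathbf 1_{H_t})_j$ would violate the hypothesis. Split $Y=Y'+Y''$, where $dY_k'=\mathbf 1[k\in H_t]\,dY_k$. Because $\mathbf 1_{H_t}$ is $(j,\ell)$-small, $Y'$ falls under case (a).

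The entry $Y_k''$ has rate at most $V\theta_\ell P_{jk}/\xi$. For a $(j,\ell)$-small $h$, the measure $h_kP_{jk}$ has mass at most $\xi$. Hölder's inequality therefore gives

$$\|y\|_{j,\ell}^p\le\xi^{p/2-1}\sum_kP_{jk}\big(|y_k|^2/P_{jk}\big)^{p/2}.$$

Applying case (a) to each entry, we get

$$\mathbb E\sup_{u\le t}\|Y''(u)\|_{j,\ell}^p\le\xi^{-1}(4pA(t))^{p/2}.$$

Since $\xi^{-1/p}\le e$ and $2+2e<8$, this proves (8).

Now divide $[0,1]$ into $\ell+1$ equal intervals. On each of them, $\theta_\ell$ changes by a factor of at most $e$. Apply (8) and Markov's inequality at each right endpoint, and use $A(t)\le2V\theta_\ell(t)/(\ell+1)$ from (3). □

### A.5 Chaining

Let $\mathcal N_\ell\subseteq\mathcal G$ be a maximal $R^{-\ell-1}$-separated set for $\operatorname{dist}_j$, and let $\pi_\ell f$ be a point of $\mathcal N_\ell$ nearest to $f$. Row $j$ of $P$ has mass at most one, so $|\mathcal N_\ell|\le(2R^{\ell+1})^d$. These nets are deterministic.

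Put $\beta=1/100$. Consider the following inequalities, for both values of $s$, all $\ell\ge0$ and all $t\in[0,1]$:

1. $\|Y^f\|_{j,\ell}\le\beta\sqrt{\theta_\ell}$ for $f\in\mathcal N_\ell$.
2. $|\widehat Y^f-\widehat Y^{f'}|\le\beta\sqrt{\theta_\ell}$ for $f,f'\in\mathcal N_\ell\cup\mathcal N_{\ell+1}$ with $\operatorname{dist}_j(f,f')\le R^{-\ell}$.
3. $|\widehat Y^f|\le\beta$ for $f\in\mathcal N_0$, which we count at level zero.

Level $\ell$ involves at most $6R^{6(\ell+1)d}$ martingales. Apply Lemmas 4 and 5 with $V=C\gamma^2$ and $p=20(\ell+1)d\log R$. Then $Vp/(\ell+1)=20Cc_0^2$, which does not depend on $\ell$. For a small enough absolute constant $c_0$, all the inequalities hold except with probability at most

$$\sum_{\ell\ge0}6(\ell+1)R^{-14(\ell+1)d}\le1/25.$$

Assume that they hold. We have $\operatorname{dist}_j(\pi_af,\pi_{a+1}f)\le R^{-a}$, and $\pi_af=f$ for large $a$. By (3), every $f\in\mathcal G$ therefore satisfies

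$$|\widehat Y^f-\widehat Y^{\pi_\ell f}|\le\beta\sum_{a\ge\ell}\sqrt{\theta_a}\le3\beta\sqrt{\theta_\ell}.$$

It follows that $\|Y^f\|_{j,\ell}\le4\beta\sqrt{\theta_\ell}$ and $|\widehat Y^f|\le4\beta$.

If $\operatorname{dist}_j(f,f')\le R^{-\ell}$, put $a=\max\{\ell-1,0\}$. Then $\operatorname{dist}_j(\pi_af,\pi_af')\le R^{-a}$, and so

$$|\widehat Y^f-\widehat Y^{f'}|\le7\beta\sqrt{\theta_a}\le40\beta\sqrt{\theta_\ell}.$$

Now add the initial values. The norms in (A) and (B) are at most $(\sqrt2+0.4)\sqrt{\theta_\ell}<2\sqrt{\theta_\ell}$, and $D_j^f\le1.04$. Thus every condition at $j$ is strict up to and including time $\tau_j$. We conclude that $j$ is stopped by a condition with probability at most $1/25$.

The process $5B_j$ reaches an endpoint of $U_j$ in expected time at most $1/25$. It therefore fails to do so by time one with probability at most $1/25$. So the expected number of coordinates of $x$ that are not at an endpoint is at most $2|E|/25$. Some outcome has at most $|E|/10$ such coordinates and also satisfies (5). This proves Lemma 1. □

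## B PROOF OF LEMMA 2

For a finitely supported probability distribution $\pi$ on $K$, put

$$b_i(\pi)=\sum_x\sqrt{\pi(x)\pi(x+\mathbf e_i)}.$$

**Step 1: closed walks give overlap on average.** Fix a probability vector $w$ on $[n]$. On $\ell_2(K\cap\mathbb Q^n)$, with functions extended by zero, define

$$(H\psi)(x)=\sum_iw_i\sum_{y\in\mathbb D}16^{-\operatorname{cost}(y)}\,\psi(x+y\mathbf e_i).$$

Let $H_1$ be the part with $y=\pm1$. Exactly $2^{r-1}$ elements of $\mathbb D$ have cost $r\ge1$, and each restricted shift is a contraction. Hence

$$\|H-H_1\|\le\sum_{r\ge1}2^{r-1}16^{-r}=1/14.$$

All entries of $H$ are nonnegative. By hypothesis, each sequence $(i_t)$ contributes a closed walk from the origin of weight at least $16^{-T/4}\prod_tw_{i_t}$. Summing over sequences, the diagonal entry of the $T$th power of $H$ at the origin is at least $2^{-T}$. Therefore $\|H\|\ge1/2$ and $\|H_1\|\ge3/7$.

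The operator $H_1$ is self-adjoint with nonnegative entries. So some finitely supported unit vector $\psi\ge0$ has $\langle\psi,H_1\psi\rangle\ge2/5$. The distribution $\pi=\psi^2$ then satisfies $\sum_iw_ib_i(\pi)\ge1/5$.

**Step 2: overlap in every coordinate.** Each $b_i$ is concave, so the set

$$\{z\in\mathbb R^n:\ z\le b(\pi)\text{ coordinatewise for some }\pi\}$$

is convex. If it missed $[1/6,\infty)^n$, a separating hyperplane would give a probability vector $w$ with $\sum_iw_ib_i(\pi)\le1/6$ for all $\pi$. This contradicts Step 1. Hence one distribution $\pi$ has $b_i(\pi)\ge1/6$ for every $i$.

By Cauchy–Schwarz, the measure $\nu_i(x)=\min\{\pi(x),\pi(x+\mathbf e_i)\}$ has mass at least $b_i(\pi)^2/2\ge1/72$.

**Step 3: from overlap to near invariance.** Fix $i$. We have $\pi(x)\ge\frac12\nu_i(x)+\frac12\nu_i(x-\mathbf e_i)$. So a sample from $\pi$ can be generated in such a way that, with probability at least $1/72$, it is a random point plus $\mathbf e_i$ times an independent fair bit.

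Let $X$ be the sum of $k$ independent samples from $\pi$, and let $N$ count the samples of this type. Conditionally on everything except the fair bits, $X$ is a translate of $\mathrm{Bin}(N,1/2)\,\mathbf e_i$. The total variation distance between this binomial and its unit shift equals its largest atom, which is at most $(N+1)^{-1/2}$. Since $\mathbb E(N+1)^{-1}\le72/k$,

$$d_{\rm TV}(X,X+6\mathbf e_i)\le6\sqrt{72/k}\le1/3\qquad\text{for }k=72\cdot18^2.$$

The law of $X$ does not depend on $i$, and it is supported in $kK$. Fact 2 gives $\sigma\in\{\pm1\}^n$ with $\mathbb EX+\sigma\in kK$. Since $\mathbb EX\in kK$ and $K$ is symmetric and convex, $\sigma\in2kK$. □
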